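\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{note}{Note}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\op}{o_{\mathbf{P}}}
\newcommand{\Op}{O_{\mathbf{P}}}

\begin{document}

\begin{center}
\textbf{\Large A short proof of the Gaussian approximation for coupled risk
measures of heavy-tailed losses}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{quote}
\noindent\textbf{Abstract.}
Necir and Zitikis (2011) approximated their estimator of a coupled risk measure
by a linear functional of Brownian bridges. We give a short proof based on
monotonicity, Doob's inequality and the Skorokhod embedding. It needs no
weighted approximation, no Vervaat process and no earlier result on the Hill
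estimator. The theorem as printed requires two corrections: a term is missing
from the bias, and one of its two sets of hypotheses omits a von Mises condition
that the original proof uses. We give a counterexample for each point and prove
the corrected theorem in full, with several of the original hypotheses removed.
\end{quote}

\section{\bf Introduction}

Let $X\ge0$ be a loss with a continuous distribution function $F$ and quantile
function $Q$. Many risk measures are assembled from two $L$-functionals
\[
L_i[F]=\int_0^1H_i\circ Q(s)\,d\Psi_i(s),\qquad i=1,2,
\]
where $H_i:[0,\infty)\to[0,\infty)$ is non-decreasing and left-continuous, and
$\Psi_i:[0,1]\to\mathbf R$ is non-decreasing and right-continuous. Necir and
Zitikis (2011), henceforth NZ, call $\Pi[F]=\mathcal H(L_1[F],L_2[F])$ a coupled
risk measure, and $\mathcal H$ its coupling function. As in their paper,
$\int_a^b$ extends over $(a,b]$ for a right-continuous integrator and over
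$[a,b)$ for a left-continuous one.

\begin{example}
Take $H_i(x)=x$. Then $\Psi_i(s)=s$ gives the mean,
$\Psi_i(s)=-(1-s)^{1/\rho}$ the proportional hazards transform (PHT), and
$\Psi_i(s)=(s-\alpha)_+/(1-\alpha)$ the conditional tail expectation (CTE).
Dividing by the mean yields the relative versions of the last two.
\end{example}

The main result of NZ, their Theorem 3.4, is a Brownian bridge approximation for
an estimator of $\Pi[F]$ that replaces the $k$ largest of $n$ losses by a fitted
Pareto tail. Our aim is a simpler proof. The idea is that only tail
probabilities of order $k/n$ contribute to the limit. On that range an
unweighted invariance principle suffices. Elsewhere we need no approximation,
only an upper bound, and one maximal inequality supplies it.

The printed statement is false in two respects, so we prove it with two
corrections.
\begin{itemize}
\item The bias must include that of the Hill estimator
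(Example \ref{ex-bias}). This changes nothing when the limits $b_i$ in (A1)
below are zero.
\item The second set of hypotheses of NZ is insufficient
(Example \ref{ex-rough}). It becomes sufficient with a von Mises condition,
which their proof uses as though it followed from the hypotheses. Nothing needs
to be added to their first set of hypotheses, or for the PHT and the CTE.
\end{itemize}

Section \ref{s2} recalls the estimator, earlier work and the assumptions.
Section \ref{s3} states the results, Section \ref{s4} contains examples and
counterexamples, and Section \ref{s5} contains the proofs.

\section{\bf Setting up the estimator of $\Pi[F]$}\label{s2}

We omit the index $i$ while discussing a single functional. Let
$X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of $n$ independent copies
of $X$. Let $k=k_n\to\infty$ be integers such that $t:=k/n\to0$. Put
$q(u)=H\circ Q(1-u)$ for $0<u<1$ and $q(u)=q(1-)$ for $u\ge1$, and let $\mu$ be
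the image on $[0,1)$ of $d\Psi$ under $s\mapsto1-s$. Then $L[F]$ is the sum of
\[
L_n(1)=\int_{[t,1)}q\,d\mu\qquad\text{and}\qquad L_n(2)=\int_{[0,t)}q\,d\mu .
\]
NZ estimate these two parts by
\begin{align*}
\widehat L_n(1)&=\sum_{j=1}^{n-k}
\Big\{\Psi\Big(\frac jn\Big)-\Psi\Big(\frac{j-1}n\Big)\Big\}H(X_{j:n}),\\
\widehat L_n(2)&=H(X_{n-k:n})\int_{[0,t)}(u/t)^{-\widehat\gamma}\mu(du),
\qquad
\widehat\gamma=\frac1k\sum_{j=1}^k\log\frac{H(X_{n-j+1:n})}{H(X_{n-k:n})},
\end{align*}
the second line being based on Hill (1975) and Weissman (1978). They then set
$\widehat L_n=\widehat L_n(1)+\widehat L_n(2)$ and
$\widehat\Pi_n=\mathcal H(\widehat L_{1,n},\widehat L_{2,n})$.

The construction originates with Peng (2001), who treated the mean. Necir and
Meraghni (2009, 2010) extended it to the PHT and to $L$-functionals, and Necir
et al.\ (2010) to the CTE. The bias of such estimators has since been studied by
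Brahimi et al.\ (2012) and Deme et al.\ (2013, 2015), and we claim no novelty
for the bias formula in the cases they treat. Both NZ and Brahimi et al.\ rely
on the weighted approximations of Cs\"org\H o et al.\ (1986). NZ also use a
known expansion of $\widehat\gamma$, and give two separate arguments for
$\widehat L_n(1)$: one needs uniform control of $q'$ at random points, the other
the Vervaat process. That process also underlies the recent root-$n$ theory of
Beare and Kaji (2026) for purely empirical integrated quantiles.

To state the assumptions, define
\[
\beta(u)=\int_{[0,u)}v^{-\gamma}\mu(dv),\qquad
D_n=q(t)\,t^\gamma\beta(t),\qquad
h(x)=\int_x^1y^{-\omega-1}dy,
\]
and let $\nu_n$ be the measure given by $\nu_n[0,x)=\beta(tx)/\beta(t)$.

\begin{enumerate}
\item[(A1)] There are $\gamma>0$, $\omega\le0$ and a function $A$, ultimately of
constant sign and tending to $0$ at infinity, such that
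\[
\lim_{u\downarrow0}\frac1{A(1/u)}\Big(\frac{q(ux)}{q(u)}-x^{-\gamma}\Big)
=x^{-\gamma}h(x),\qquad x>0.
\]
Moreover, $\sqrt k\,A(n/k)\to b\in\mathbf R$.
\item[(A2)] The function $\beta$ is finite, positive and regularly varying at
$0$ with an index $\kappa\in(0,1/2)$.
\item[(A3)] One of $\beta$ and $q$ satisfies the von Mises condition. That is,
either
\begin{enumerate}
\item[(a)] $\mu$ has a density $w$, bounded on each $[\epsilon,1)$, and
$u^{1-\gamma}w(u)/\beta(u)\to\kappa$ as $u\downarrow0$; or
\item[(b)] $q$ is continuously differentiable on $(0,1]$, and
$uq'(u)/q(u)\to-\gamma$ as $u\downarrow0$.
\end{enumerate}
\end{enumerate}

\begin{note}\label{nt-hyp}
NZ assume (A1) with $1/2<\gamma<1$, the condition $D_n/\sqrt t\to\infty$, and
one of two requirements.

Requirement (1) asks that $\Psi(s)=s$ and that $F\circ H^{-1}$ be continuous. It
implies (A2) and (A3a), with $w=1$ and $\kappa=1-\gamma$.

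Requirement (2) asks for (A2), continuous differentiability of $q$ on $(0,1]$,
the bound $\Psi(1/n)-\Psi(0)=O(n^{-1/2})$, boundedness of
$\int_{(0,1)}x^{-\omega-\epsilon}d\nu_n$ for some $\epsilon>0$, and existence of
\[
c=\lim_n\int_{(0,1)}\log x\,d\nu_n,\qquad
d=\lim_n\int_{(0,1)}(x^{-\omega}-1)\,d\nu_n .
\]
The limit in (A3b) is not listed, but it is invoked in the proof of their
Lemma 5.1, on which their Theorem 3.2 depends.

We shall not need the conditions on $F\circ H^{-1}$ and on
$\Psi(1/n)-\Psi(0)$. The conditions on $D_n$ and $\nu_n$ follow from (A1) and
(A2); by (\ref{moments}) below, $c=-1/\kappa$ and $d=\omega/(\kappa-\omega)$.
\end{note}

\section{\bf Deriving the asymptotic distribution of $\widehat\Pi_n$}\label{s3}

We may write $X_{j:n}=Q(1-U_{n+1-j:n})$, where the $U_{j:n}$ are uniform order
statistics. Let $V_n(u)=U_{\lfloor nu\rfloor+1:n}$ for $0<u<1$. Given a standard
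Brownian bridge $B_n$, put
\[
Y_n(x)=\frac{B_n(1-tx)}{x\sqrt t}\quad(0<x\le1/t),\qquad Y_n(x)=0\quad(x>1/t).
\]
For $0<x,y\le1/t$ we have
\begin{equation}\label{cov}
\E[Y_n(x)Y_n(y)]=\frac1{\max(x,y)}-t,\qquad \E|Y_n(x)|\le x^{-1/2}.
\end{equation}
By Brownian scaling, $\sup|Y_n|=\Op(1)$ over each compact subset of
$(0,\infty)$.

\begin{lemma}\label{lem-bridge}
The uniform order statistics and Brownian bridges $B_n$ can be defined on one
probability space so that, for every sequence $k$ as above,
\begin{equation}\label{bridge}
\sqrt k\,\log\frac{V_n(tx)}{tx}=Y_n(x)+\op(1)
\end{equation}
uniformly on compact subsets of $(0,\infty)$.
\end{lemma}

\begin{note}
All the results below hold for any bridges satisfying (\ref{bridge}), so one
sequence serves both functionals. The bridges of Cs\"org\H o et al.\ (1986),
which NZ use, are also admissible.
\end{note}

The Gaussian terms are
\[
\ell_n(1;B_n)=-\frac{\sqrt t}{D_n}\times
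\begin{cases}
\displaystyle\int_0^{1-t}B_n(s)\,w(1-s)\,dH\circ Q(s)&\text{under (A3a)},\\[3mm]
\displaystyle\int_0^{1-t}B_n(s)\,(H\circ Q)'(s)\,d\Psi(s)&\text{under (A3b)},
\end{cases}
\]
and
\[
\ell_n(2;B_n)=-\gamma\Big(1-\frac1\kappa\Big)Y_n(1)
-\frac\gamma\kappa\int_0^1Y_n(x)\,dx .
\]
Since $c=-1/\kappa$, these are exactly the functionals of NZ under either of
their requirements. (If $\mu$ has a density and $q$ is continuously
differentiable, the two expressions for $\ell_n(1;B_n)$ coincide.) We treat the
empirical part first and the extrapolated part second.

\begin{theorem}\label{th-body}
Under \textup{(A1)--(A3)}, both $\sqrt k\,(\widehat L_n(1)-L_n(1))/D_n$ and
$\ell_n(1;B_n)$ are equal to
\[
-\gamma\kappa\int_1^\infty Y_n(x)\,x^{\kappa-1}dx+\op(1).
\]
\end{theorem}

\begin{theorem}\label{th-tail}
Under \textup{(A1)} and \textup{(A2)},
\[
\frac{\sqrt k\,(\widehat L_n(2)-L_n(2))}{D_n}
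=\frac b{\kappa(1-\omega)}-\frac b{\kappa-\omega}+\ell_n(2;B_n)+\op(1).
\]
\end{theorem}

Together they give the main theorem.

\begin{theorem}\label{th-main}
Let \textup{(A1)--(A3)} hold for $i=1,2$, let $\mathcal H$ be differentiable at
$(L_1[F],L_2[F])$ with partial derivatives $\mathcal H_x$ and $\mathcal H_y$
there, and let $D_{1,n}/(D_{1,n}+D_{2,n})\to\delta\in[0,1]$. Then
\begin{multline*}
\frac{\sqrt n\,(\widehat\Pi_n-\Pi[F])}{(n/k)^{1/2}(D_{1,n}+D_{2,n})}
=\delta\,\mathcal H_x\{\lambda_1+\ell_{1,n}(B_n)\}\\
+(1-\delta)\,\mathcal H_y\{\lambda_2+\ell_{2,n}(B_n)\}+\op(1),
\end{multline*}
where $\ell_{i,n}(B_n)=\ell_{i,n}(1;B_n)+\ell_{i,n}(2;B_n)$ and
\begin{equation}\label{bias}
\lambda_i=\frac{b_i}{\kappa_i(1-\omega_i)}-\frac{b_i}{\kappa_i-\omega_i}.
\end{equation}
\end{theorem}

The second term of (\ref{bias}) is the bias $-b_id_i/\omega_i$ printed by NZ.
The first, equal to $-c_ib_i/(1-\omega_i)$, comes from the Hill estimator.

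\section{\bf Brownian bridge approximations: examples and counterexamples}
\label{s4}

Nothing in this section is used in the proofs.

\subsection*{PHT and CTE}
For the PHT, $w(u)=u^{1/\rho-1}/\rho$ and $\kappa=1/\rho-\gamma$. For the CTE,
$w(u)=\mathbf 1\{u<1-\alpha\}/(1-\alpha)$ and $\kappa=1-\gamma$. In both cases
(A2) and (A3a) hold whenever $0<\kappa<1/2$, so $Q$ need not be differentiable.

\subsection*{A variance formula}
By Theorem \ref{th-body},
$\ell_n(B_n)=(\gamma/\kappa)N_n-\gamma R_n(\kappa)+\op(1)$, where
\[
N_n=Y_n(1)-\int_0^1Y_n(x)\,dx,\qquad
R_n(\kappa)=Y_n(1)+\kappa\int_1^\infty Y_n(x)\,x^{\kappa-1}dx .
\]
Writing the covariance in (\ref{cov}) as $\int_{\max(x,y)}^{1/t}z^{-2}dz$, we
find $\E N_n^2=1$, $\E[N_nR_n(\kappa)]=0$ and
$\E[R_n(\kappa_1)R_n(\kappa_2)]=\int_1^{1/t}z^{\kappa_1+\kappa_2-2}dz$. Put
$a_1=\delta\mathcal H_x$ and $a_2=(1-\delta)\mathcal H_y$. The statistic in
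Theorem \ref{th-main} is thus asymptotically normal, with mean
$a_1\lambda_1+a_2\lambda_2$ and variance
\[
\sum_{i,j=1}^2a_ia_j\gamma_i\gamma_j
\Big(\frac1{\kappa_i\kappa_j}+\frac1{1-\kappa_i-\kappa_j}\Big).
\]

\subsection*{Why the two corrections are needed}
In both examples $H_1(x)=H_2(x)=x$, $\Psi_1=\Psi_2$ and $\mathcal H(x,y)=x+y$.
The statistic in Theorem \ref{th-main} is then
$\sqrt k\,(\widehat L_n-L[F])/D_n$. Let $g(z)=z^{3/4}+z^{1/4}$. The function
$q_0(u)=g(1/u)$ satisfies the limit relation in (A1) with $\gamma=3/4$,
$\omega=-1/2$ and $A(z)=-z^{-1/2}/2$.

\begin{example}\label{ex-bias}
Take $q=q_0$, $\Psi(s)=s$ and $k=\lfloor\sqrt n\rfloor$. Requirement (1) of NZ
holds, with $\kappa=1/4$ and $b=-1/2$. By (\ref{bias}), the normal limit has
mean $-4/3+2/3=-2/3$. The printed theorem gives the mean $+2/3$, whichever
bridges are used.
\end{example}

\begin{example}\label{ex-rough}
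Let $\mu$ put mass $j^{-2}$ at $1/j$ for each integer $j\ge2$, so that
$\beta(u)\sim4u^{1/4}$. Choose a strictly increasing, continuously
differentiable $\phi$ on $[1,\infty)$ such that
\[
\phi(z)\ge z,\qquad \phi(j)=j,\qquad \phi(j+e^{-j})\ge j+1/2\qquad(j=1,2,\dots).
\]
Take $q(u)=g(\phi(1/u))$ and $k=\lfloor n^{1/3}\rfloor$. Since
$q(u)=q_0(u)(1+O(u))$, (A1) holds with the same $A$ and with $b=0$. By
Note \ref{nt-hyp}, all the hypotheses of NZ under requirement (2) are met. Also,
$D_n/\sqrt k\sim4n^{-1/3}$.

Let $\widehat L_n^0(1)$ be computed from the same uniform order statistics, with
$q_0$ in place of $q$. The function $q_0$ satisfies (A3b) and agrees with $q$ at
the atoms of $\mu$. Theorem \ref{th-body} for $q_0$ and Theorem \ref{th-tail}
for $q$ therefore give
\begin{align*}
\widehat L_n-L[F]&=\widehat L_n(1)-\widehat L_n^0(1)+\Op(n^{-1/3})\\
&=\sum_{2\le j\le1/t}j^{-2}(q-q_0)(V_n(1/j))+\Op(n^{-1/3}).
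\end{align*}
Every summand is non-negative. Consider $j=\lceil\log n\rceil$. By
(\ref{bridge}) with $\lfloor n/j\rfloor$ in place of $k$, the variable
$\sqrt n\,j^{-3/2}(1/V_n(1/j)-j)$ is asymptotically standard normal. As
$e^{-j}\le1/n$, the probability that $1/V_n(1/j)\in[j+e^{-j},j+1/4]$ tends to
$1/2$. On this event the $j$th summand is at least $\frac3{16}(j+1)^{-9/4}$,
which is of larger order than $n^{-1/3}$.

The normalized error thus has a tight negative part, while its positive part is
not tight. It cannot equal a constant plus a centered Gaussian variable plus
$\op(1)$.
\end{example}

\section{\bf Proofs}\label{s5}

Throughout, $n$ is large, and $C$ denotes constants that depend neither on $n$
nor on the variables in the inequality at hand. We call $R_{n,T}$
\emph{negligible} if
$\lim_{T\to\infty}\limsup_n\mathbf P(|R_{n,T}|>\epsilon)=0$ for every
$\epsilon>0$. A sequence that equals a negligible term plus $\op(1)$ for each
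fixed $T$ is itself $\op(1)$.

\subsection*{Regular variation}
Besides the uniform convergence theorem, we use two deterministic textbook
inequalities.

The first is Potter's (Bingham et al., 1987, Theorem 1.5.6). If $f$ is regularly
varying at $0$ with index $\tau$, and is bounded away from $0$ and $\infty$ on
compact subsets of $(0,2]$, then for each $\epsilon>0$,
\[
f(v)/f(u)\le C_\epsilon\max\{(v/u)^{\tau-\epsilon},(v/u)^{\tau+\epsilon}\},
\qquad 0<u,v\le2 .
\]
This applies to $\bar q=\max(q,1)$, to $\beta$, and to
$D(u)=\bar q(u)u^\gamma\beta(u)$. The last function has index $\kappa$, and
$D(t)=D_n$. Fix $\theta\in(\kappa,1/2)$. Then $\nu_n[0,x)\to x^\kappa$ for all
$x>0$, and
\begin{equation}\label{potter}
\nu_n[0,2x)+D(tx)/D_n\le Cx^\theta,\qquad 1\le x\le1/t .
\end{equation}
On $(0,1)$, $\nu_n$ is a probability measure with $\nu_n[0,x)\le Cx^{3\kappa/4}$.
Hence $\int_{(0,1)}x^{-\kappa/2}d\nu_n\le C$. Since $0\le h(x)\le-\log x$ there,
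weak convergence and uniform integrability give
\begin{equation}\label{moments}
\int_{(0,1)}\log x\,d\nu_n\to-\frac1\kappa,\qquad
\int_{(0,1)}h\,d\nu_n\to\frac1{\kappa-\omega}.
\end{equation}

The second inequality is due to Drees (1998); see de Haan and Ferreira (2006,
Theorem B.2.18). Suppose that $f$ is measurable, $a$ has constant sign, and
$(f(ux)-f(u))/a(u)\to h(x)$ as $u\downarrow0$ for all $x>0$. Then there is
$a_0\sim a$ such that, for each $\epsilon>0$ and all sufficiently small $u$ and
$ux$,
\[
\Big|\frac{f(ux)-f(u)}{a_0(u)}-h(x)\Big|
\le\epsilon\,x^{-\omega}\max(x^\epsilon,x^{-\epsilon}).
\]
By (A1), this applies to $f(u)=u^\gamma q(u)$ with $a(u)=f(u)A(1/u)$, and to
$\log f$ with $a(u)=A(1/u)$. Put $p_n(x)=x^\gamma q(tx)/q(t)$. For fixed
$\epsilon,T>0$ we obtain, uniformly in $0<x\le T$,
\begin{equation}\label{second}
\begin{split}
\sqrt k\,(p_n(x)-1)&=bh(x)+o(1)x^{-\epsilon},\\
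\sqrt k\,\log p_n(x)&=bh(x)+o(1)x^{-\epsilon}.
\end{split}
\end{equation}

\subsection*{Uniform order statistics}
The construction of the bridges is classical (cf.\ Breiman, 1968, Chapter 13).

\begin{proof}[\textbf{Proof of Lemma \ref{lem-bridge}}]
By the Skorokhod embedding (Kallenberg, 2002, Theorem 14.6), partial sums $S_j$
of independent standard exponential variables and a Brownian motion $W$ can be
defined together so that
\[
\sup_{y\le N}|S_{\lfloor y\rfloor}-y-W(y)|=\op(\sqrt N),\qquad N\to\infty.
\]
The largest of $N+1$ exponential variables is $\Op(\log N)$, so
$S_{\lfloor y\rfloor+1}$ may replace $S_{\lfloor y\rfloor}$. Take
$U_{j:n}=S_j/S_{n+1}$ and $B_n(1-u)=(W(nu)-uW(n))/\sqrt n$. Since
$n/S_{n+1}=1+\op(k^{-1/2})$, we have uniformly on bounded sets
\[
\sqrt k\,\Big(\frac{V_n(tx)}t-x\Big)=\frac{W(kx)}{\sqrt k}+\op(1)
=xY_n(x)+\op(1).
\]
Expanding the logarithm gives (\ref{bridge}).
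\end{proof}

\begin{lemma}\label{lem-max}
Let $\Delta_n(a)=\sup_{a\le u<1}|\log(V_n(u)/u)|$ for $0<a<1$. Then
\[
\E\Delta_n(a)\le\frac4{\sqrt{na}}\qquad\text{and}\qquad
\sup_{0<u<1}\frac u{V_n(u)}=\Op(1).
\]
\end{lemma}

\begin{proof}
By R\'enyi (1953), $-\log U_{j:n}=\sum_{l=j}^nE_l/l$ with independent standard
exponential variables $E_l$. For $j=\lfloor nu\rfloor+1$ we thus have
$\log(u/V_n(u))=M_j+r$, where
\[
M_j=\sum_{l=j}^n\frac{E_l-1}l,\qquad
r=\sum_{l=j}^n\frac1l+\log u\in\Big[-\log\Big(1+\frac1{nu}\Big),\frac1j\Big].
\]
In particular $|r|\le(nu)^{-1/2}$ and $r\le1$. Doob's $L^2$ inequality gives
\[
\E\max_{j\ge m}|M_j|\le2\Big(\sum_{l\ge m}l^{-2}\Big)^{1/2}\le\frac3{\sqrt m}.
\]
Take $m=\lfloor na\rfloor+1$ for the first claim and $m=1$ for the second.
\end{proof}

\subsection*{The two parts of the estimator}
Both parts are governed by the process
\begin{equation}\label{Z}
Z_n(x):=\sqrt k\,\log\frac{x^\gamma q(V_n(tx))}{q(t)}
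=-\gamma\sqrt k\,\log\frac{V_n(tx)}{tx}
+\sqrt k\,\log p_n\Big(\frac{V_n(tx)}t\Big).
\end{equation}
By (\ref{bridge}), (\ref{second}) and the continuity of $h$,
\begin{equation}\label{local}
Z_n(x)=-\gamma Y_n(x)+bh(x)+\op(1)
\end{equation}
uniformly on compact subsets of $(0,\infty)$. It remains to integrate this
relation over $x<1$ and over $x\ge1$.

\begin{proof}[\textbf{Proof of Theorem \ref{th-tail}}]
We have $\widehat\gamma=\int_0^1\log\{q(V_n(tx))/q(V_n(t))\}\,dx$, a way of
writing the Hill estimator familiar from Drees (1998). Hence
\[
\sqrt k\,(\widehat\gamma-\gamma)=\int_0^1Z_n(x)\,dx-Z_n(1).
\]
The event $V_n(t)\le2t$ has probability tending to one. On it, (\ref{Z}),
(\ref{second}) with $\epsilon=1/2$, and Lemma \ref{lem-max} give
\[
|Z_n(x)|\le\gamma\sqrt k\,\Delta_n(tx)+\Op(1)\,x^{-1/2}
\]
uniformly in $0<x<1$. Moreover, $\E[\sqrt k\,\Delta_n(tx)]\le4x^{-1/2}$. The
integral of $Z_n$ over $(0,1/T)$ is therefore negligible. So are those of $h$
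and, by (\ref{cov}), of $Y_n$. We may thus integrate (\ref{local}) over $(0,1)$.
As $h(1)=0$ and $\int_0^1h=1/(1-\omega)$,
\begin{equation}\label{hill}
\sqrt k\,(\widehat\gamma-\gamma)
=\gamma Y_n(1)-\gamma\int_0^1Y_n(x)\,dx+\frac b{1-\omega}+\op(1).
\end{equation}

For $0<x<1$ and $|z|\le\kappa/4$ we have
$|x^{-z}-1+z\log x|\le Cz^2x^{-\kappa/2}$. We use this with
$z=\widehat\gamma-\gamma=\Op(k^{-1/2})$. Substituting $u=tx$, and applying
(\ref{moments}) and (\ref{second}) with $\epsilon=\kappa/2$, we get
\begin{align*}
\frac{\widehat L_n(2)}{D_n}
&=e^{Z_n(1)/\sqrt k}\int_{(0,1)}x^{\gamma-\widehat\gamma}d\nu_n
=1-\frac{\gamma Y_n(1)}{\sqrt k}+\frac{\widehat\gamma-\gamma}\kappa
+\op(k^{-1/2}),\\
\frac{L_n(2)}{D_n}&=\int_{(0,1)}p_n\,d\nu_n
=1+\frac b{(\kappa-\omega)\sqrt k}+o(k^{-1/2}).
\end{align*}
Subtract, and insert (\ref{hill}).
\end{proof}

For $x\ge1$ we need to be able to change the integrating measure.

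\begin{lemma}\label{lem-gauss}
Let $m_n$ be non-random measures on $[1,1/t)$ such that
$m_n[1,x)\to x^\kappa-1$ and $m_n[x,2x)\le Cx^\theta$ for all $x\ge1$. Then
$\int_{[T,\infty)}Y_n\,dm_n$ is negligible, and
\[
\int Y_n\,dm_n=\kappa\int_1^\infty Y_n(x)\,x^{\kappa-1}dx+\op(1).
\]
\end{lemma}

\begin{proof}
Summing over the intervals $[2^jT,2^{j+1}T)$ and using (\ref{cov}), we get
$\E\int_{[T,\infty)}|Y_n|\,dm_n\le CT^{\theta-1/2}$. The same bound holds for
$m(dx)=\kappa x^{\kappa-1}dx$. For fixed $T$, the second moment of
$\int_{[1,T)}Y_n\,d(m_n-m)$ is
\[
\iint_{[1,T)^2}\Big(\frac1{\max(x,y)}-t\Big)(m_n-m)(dx)\,(m_n-m)(dy).
\]
It tends to $0$ because the restrictions of $m_n$ to $[1,T)$ converge weakly to
that of $m$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th-body}}]
We split the integral
\[
\frac{\sqrt k\,(\widehat L_n(1)-L_n(1))}{D_n}
=\frac{\sqrt k}{D_n}\int_{[t,1)}\{q(V_n(u))-q(u)\}\,\mu(du)
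\]
at $u=Tt$.

\smallskip\noindent\emph{The range $u<Tt$.}
By (\ref{local}) and (\ref{second}), its contribution is
\begin{equation}\label{window}
\int_{[1,T)}\sqrt k\,\big\{e^{Z_n(x)/\sqrt k}-p_n(x)\big\}\,\nu_n(dx)
=-\gamma\int_{[1,T)}Y_n\,d\nu_n+\op(1).
\end{equation}

\smallskip\noindent\emph{The range $u\ge Tt$.}
Conditions (A3a) and (A3b) imply, respectively,
\begin{equation}\label{lip}
uw(u)\le Cu^\gamma\beta(u)\qquad\text{and}\qquad u|q'(u)|\le C\bar q(u),
\qquad 0<u<1 .
\end{equation}
Either bound yields, for $0<a<1$ and $0\le r\le1$,
\begin{equation}\label{shift}
\int_{[a,2a)}\{q(ue^{-r})-q(ue^r)\}\,\mu(du)
\le Cr\,\bar q(a/e)\,a^\gamma\beta(2a)\le CrD(a).
\end{equation}
Indeed, under the first bound $\mu(du)\le Ca^\gamma\beta(2a)\,du/u$ on $[a,2a)$,
and the integral telescopes:
\[
\int_a^{2a}\{q(ue^{-r})-q(ue^r)\}\frac{du}u
\le\int_{ae^{-r}}^{ae^r}q(u)\frac{du}u\le2r\,q(a/e).
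\]
Under the second bound the integrand in (\ref{shift}) is at most
$Cr\,\bar q(a/e)$, while $\mu[a,2a)\le(2a)^\gamma\beta(2a)$.

By Lemma \ref{lem-max}, $\Delta_n(t)\le1$ with probability tending to one. On
this event apply (\ref{shift}) to each $a_j=2^jTt<1$, $j\ge0$, with
$r=\Delta_n(a_j)$. Since $q$ is monotone, the integrand in (\ref{shift})
dominates $|q(V_n(u))-q(u)|$. The range $u\ge Tt$ therefore contributes, in
absolute value, at most $C\sqrt k\sum_j\Delta_n(a_j)D(a_j)/D_n$. By
Lemma \ref{lem-max} and (\ref{potter}), the expectation of this bound is at most
\[
C\sum_{j\ge0}(2^jT)^{\theta-1/2}\le CT^{\theta-1/2},
\]
so the contribution is negligible. Together with (\ref{window}) and
Lemma \ref{lem-gauss}, applied to $\nu_n$ on $[1,1/t)$, this proves the claim
about $\widehat L_n(1)$.

\smallskip\noindent\emph{The functional $\ell_n(1;B_n)$.}
Substituting $s=1-tx$ gives $\ell_n(1;B_n)=-\gamma\int Y_n\,dm_n$, where
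\[
\gamma\,m_n(dx)=
\begin{cases}
\dfrac{tx\,w(tx)}{t^\gamma\beta(t)}\;d\Big(-\dfrac{q(tx)}{q(t)}\Big)
&\text{on $(1,1/t)$, under (A3a)},\\[4mm]
\dfrac{tx\,|q'(tx)|\,x^\gamma}{q(t)}\;\nu_n(dx)
&\text{on $[1,1/t)$, under (A3b)}.
\end{cases}
\]
In the first case the fraction in front tends to $\kappa x^{\kappa+\gamma}$
locally uniformly, and $q(tx)/q(t)\to x^{-\gamma}$. In the second case it tends
to $\gamma$ locally uniformly, and $\nu_n[0,x)\to x^\kappa$. In both cases,
therefore, $m_n[1,x)\to x^\kappa-1$. By (\ref{lip}) and (\ref{potter}), for
$1\le x<1/t$,
\[
m_n[x,2x)\le C\,\bar q(tx/2)(tx)^\gamma\beta(2tx)/D_n
\le CD(tx)/D_n\le Cx^\theta .
\]
Lemma \ref{lem-gauss} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th-main}}]
Theorems \ref{th-body} and \ref{th-tail} give
\[
\sqrt k\,(\widehat L_{i,n}-L_i[F])/D_{i,n}=\lambda_i+\ell_{i,n}(B_n)+\op(1).
\]
This is $\Op(1)$ by Theorem \ref{th-body} and (\ref{cov}), since $\kappa_i<1/2$.
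As $D_{i,n}\to0$, both estimators are consistent, and differentiability yields
\[
\widehat\Pi_n-\Pi[F]=(\mathcal H_x+\op(1))(\widehat L_{1,n}-L_1[F])
+(\mathcal H_y+\op(1))(\widehat L_{2,n}-L_2[F]).
\]
Multiply by $\sqrt k/(D_{1,n}+D_{2,n})$.
\end{proof}

\section*{\bf References}
\def\hang{\par\hangindent=\parindent\noindent}

\hang Beare, B.K., Kaji, T. (2026). The integrated quantile process under heavy
tails. arXiv:2612.17959.

\hang Bingham, N.H., Goldie, C.M., Teugels, J.L. (1987). \textit{Regular
Variation.} Cambridge University Press, Cambridge.

\hang Brahimi, B., Meraghni, D., Necir, A., Yahia, D. (2012). A bias-reduced
estimator for the mean of a heavy-tailed distribution with an infinite second
moment. arXiv:1201.1578.

\hang Breiman, L. (1968). \textit{Probability.} Addison-Wesley, Reading, MA.

\hang Cs\"org\H o, M., Cs\"org\H o, S., Horv\'ath, L., Mason, D.M. (1986).
Weighted empirical and quantile processes. \textit{Annals of Probability} 14,
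31--85.

\hang Deme, E.H., Girard, S., Guillou, A. (2013). Reduced-bias estimator of the
proportional hazard premium for heavy-tailed distributions. \textit{Insurance:
Mathematics and Economics} 52, 550--559.

\hang Deme, E.H., Girard, S., Guillou, A. (2015). Reduced-bias estimator of the
conditional tail expectation of heavy-tailed distributions. In:
\textit{Mathematical Statistics and Limit Theorems}, pp.~105--123. Springer,
Cham.

\hang Drees, H. (1998). On smooth statistical tail functionals.
\textit{Scandinavian Journal of Statistics} 25, 187--210.

\hang de Haan, L., Ferreira, A. (2006). \textit{Extreme Value Theory: An
Introduction.} Springer, New York.

\hang Hill, B.M. (1975). A simple general approach to inference about the tail
of a distribution. \textit{Annals of Statistics} 3, 1163--1174.

\hang Kallenberg, O. (2002). \textit{Foundations of Modern Probability}, 2nd ed.
Springer, New York.

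\hang Necir, A., Meraghni, D. (2009). Empirical estimation of the proportional
hazard premium for heavy-tailed claim amounts. \textit{Insurance: Mathematics
and Economics} 45, 49--58.

\hang Necir, A., Meraghni, D. (2010). Estimating $L$-functionals for
heavy-tailed distributions and application. \textit{Journal of Probability and
Statistics} 2010, ID 707146.

\hang Necir, A., Rassoul, A., Zitikis, R. (2010). Estimating the conditional
tail expectation in the case of heavy-tailed losses. \textit{Journal of
Probability and Statistics} 2010, ID 596839.

\hang Necir, A., Zitikis, R. (2011). Coupled risk measures and their empirical
estimation when losses follow heavy-tailed distributions. arXiv:1105.6031.

\hang Peng, L. (2001). Estimating the mean of a heavy tailed distribution.
\textit{Statistics and Probability Letters} 52, 255--264.

\hang R\'enyi, A. (1953). On the theory of order statistics. \textit{Acta
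Mathematica Academiae Scientiarum Hungaricae} 4, 191--231.

\hang Weissman, I. (1978). Estimation of parameters and large quantiles based on
the $k$ largest observations. \textit{Journal of the American Statistical
Association} 73, 812--815.

\end{document}
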